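# Online Resource Allocation with Demand Advice: The Optimal Regret for Every Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with knapsacks in which outcomes are scaled by a time-varying demand volume, and the decision maker receives predictions of the total demand. With $K$ actions and $T$ time steps, Lyu and Cheung (2023) bound the regret by $\tilde O(\sqrt{KT})$ plus the accumulated absolute prediction error. We determine how far this guarantee can be improved. For every family of demand laws with a bounded range, the minimax regret is, up to logarithmic factors, $\sqrt{KT}$ plus the minimax risk of a pure forecasting problem. The forecasting loss is linear in the error near a threshold and quadratic away from it. The main step is a lower bound, which converts any low-regret algorithm into a forecaster with small loss. Consequently, if $E^*$ is the smallest value that any oracle can give to the earlier error term, then no algorithm improves on $(E^*)^2/T$ by more than logarithms. AR(1) demands attain every rate above $\sqrt{KT}$ between $(E^*)^2/T$ and $E^*$. For linearly growing demand in a bounded range, the optimal regret is $\Theta(T^{2/3})$, so the $\tilde O(\sqrt T)$ guarantee stated for that model cannot hold uniformly in its parameters.

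## 1 Introduction

In online resource allocation, a decision maker (DM) spends a fixed stock of resources on customers who arrive over time. The right rate of spending depends on how many customers will come. In advertising and retailing this number is uncertain, and the DM relies on forecasts.

Lyu and Cheung (2023), henceforth LC, model this situation under bandit feedback. The outcome at time $t$ is multiplied by an exogenous volume $q_t$, and an oracle supplies a prediction $\hat Q_t$ of the total $Q=\sum_tq_t$. When the budget and the total demand are of order $T$, their algorithm OA-UCB has regret

$$\tilde O(\sqrt{KT})+O\Big(\frac1T\sum_{t=1}^T|\hat Q_t-Q|\Big).\tag{1}$$

They also prove a lower bound in terms of the prediction error, and they apply (1) to linear and autoregressive demands.

Their lower bound chooses the future demand in response to the prediction. The resulting sequences may be very unlikely under the demand model for which the oracle was built. The bound therefore does not apply to a given stochastic model, including their two examples. Suppose that the model is given, and that we may design both the oracle and the algorithm. What is the smallest possible regret, and what should the oracle be accurate about?

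We answer both questions for every demand model, up to logarithmic factors. An instance has certain demand levels, which we call thresholds, at which the value of the budget changes. A prediction error is expensive when the realized demand lies within that error of a threshold. Since thresholds are fixed before the demand is drawn, this can be much rarer than (1) assumes.

### 1.1 Main Contributions

**Model.** We introduce the *threshold loss* of an oracle. Its minimax value $L^*$ depends only on the demand model, and involves no actions, rewards or budgets.

**Impossibility Results.** Any algorithm with worst-case regret $\bar R$ yields an oracle with threshold loss $O((\bar R+1)\log^3T)$ (Theorem 1). No independence, stationarity or mixing is assumed. It follows that the error term in (1), measured per time step, can at best be squared (Corollary 1).

**Algorithm and Analysis.** An algorithm that takes the predictions as a black box has regret controlled by their threshold loss (Theorem 2). Hence the minimax regret is $\tilde\Theta(\sqrt{KT}+L^*)$ for every demand model (Theorem 3). This identifies the loss for which oracles should be customized, a direction left open by LC. For a known demand law, we give an explicit near-optimal oracle (Proposition 1).

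**Two Specific Examples.** For a polynomial trend of degree $k$, the optimal regret is $\Theta(T^{2k/(2k+1)})$, and (1) cannot be improved (Theorem 4). For AR(1) demand with a random level, the full quadratic improvement is attained (Theorem 5). In one such model the optimal regret is $\tilde\Theta(\sqrt T)$, although no oracle brings (1) below $\tilde\Theta(T^{3/4})$.

### 1.2 Literature Review

**Bandits with knapsacks:** The problem is due to Badanidiyuru et al. (2013), and our learning rule is the optimistic linear program of Agrawal and Devanur (2014). LC is the closest work. We use the two-action instances from their lower bound, and the first case of our Lemma 2 is essentially their argument. Huang et al. (2026) add covering constraints, again with guarantees in terms of absolute prediction errors. We are not aware of an earlier characterization for general demand models.

**Uncertain horizons and re-solving:** Balseiro et al. (2023) bound the extra regret from a random horizon by its standard deviation. Balseiro et al. (2022) study competitive ratios under horizon uncertainty, and Bai et al. (2023) study fluid approximations for a known demand law. Li and Zhang (2026) give forecast conditions for constant regret on a fixed instance with a known number of requests.

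Dividing the remaining budget by the predicted remaining demand is a standard device (Chen et al., 2012; Chen and Farias, 2013). For independent arrivals, it is known that re-solving has second-order losses on regular instances and is sensitive to degeneracy (Jasin, 2014; Bumpensanti and Wang, 2020; Besbes et al., 2025). Our bound holds for every instance and every sequence of errors.

**Evaluating predictions through decisions:** Anand et al. (2020) tailor prediction losses to online algorithms. The decomposition of a decision problem into threshold problems appears in Schervish (1989) and Kleinberg et al. (2023). For binary forecasts, Hu and Wu (2024) show that the worst-case decision loss lies between the square of the calibration error and twice that error. The mechanism behind their quadratic gain is the same as ours. In our problem the budget couples all decisions, and an algorithm need not produce forecasts at all. To extract forecasts, we adapt the construction of estimators from tests (Le Cam, 1973; Birgé, 1983; Donoho and Liu, 1991).

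### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $\Delta_K$ for the probability simplex. Logarithms are natural, and $T\ge2$. The relation $\lesssim$ hides factors that depend only on the constants $\kappa,b$ below. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\log(KdT)$.

## 2 Model

We follow LC. An *instance* has $K$ actions and $d$ resources, each with budget $B=bT$. Action $a$ at time $t$ produces an independently drawn outcome $(R_t,C_{t,1},\dots,C_{t,d})\in[0,1]^{d+1}$ with unknown mean $(r(a),c(a,1),\dots,c(a,d))$. A known null action has outcome zero.

We choose units so that $q_t\in[1,\kappa]$. We treat $\kappa>1$ and $b\in(0,1]$ as constants. The condition $b\le1$ allows the budget to bind at every demand level. Unlike LC, we assume that the DM knows the demand range. Put

$$Q_t=\sum_{s\le t}q_s,\qquad Q=Q_T,\qquad z=\frac QT,\qquad m_t=T-t+1,\qquad n_t=\min\{t-1,m_t\}.$$

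**Dynamics.** At time $t$ the DM sees a signal $\omega_t$, which may be empty or may contain arbitrary outside advice. The DM then picks $A_t$, observes $q_t$ and the outcome, earns $q_tR_t$, and consumes $q_tC_{t,i}$ of each resource $i$. Let $\tau$ be the first time that a budget is exceeded, or $T+1$ if this never happens. The null action is played after $\tau$, and the total reward is $\sum_{t<\tau}q_tR_t$.

**On demand models.** A *demand model* is any nonempty family $\mathcal P$ of laws for $(\omega_t,q_t)_{t\le T}$. This sequence is drawn after the instance is fixed, independently of the randomness in the outcomes and in the DM's decisions. Adversarial sequences correspond to point masses.

**On oracles.** An oracle $\mathcal F$ computes $\hat Q_t$ from $H_t=(\omega_1,q_1,\dots,q_{t-1},\omega_t)$ and an independent random seed. We always project $\hat Q_t$ onto $[Q_{t-1}+m_t,\,Q_{t-1}+\kappa m_t]$, which contains $Q$. The error per remaining time step is

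$$e_t=|\hat Q_t-Q|/m_t\le\kappa-1.$$

**Regret.** Let OPT be the expected reward of the best policy that knows the instance and the demand sequence. Define

$$\text{Regret}_T=\text{OPT}-\sum_{t<\tau}q_tR_t,\qquad \text{Reg}^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \sup_{P\in\mathcal P}\ \mathbb E[\text{Regret}_T].$$

The algorithm may be randomized, may depend on $\mathcal P$, and may use any oracle.

**Two measures of forecasting difficulty.** The best value that an oracle can give to the error term in (1) is

$$E^*=\inf_{\mathcal F}\sup_{P\in\mathcal P}\mathbb E\Big[\frac1T\sum_{t=1}^T|\hat Q_t-Q|\Big].$$

In Theorem 2 of LC the sum stops at $\tau-1\ge\lfloor bT/\kappa\rfloor$. For $T\ge\kappa/b$ this affects the best value only by a constant factor, since later predictions can be replaced by the average of the first $\lfloor bT/\kappa\rfloor$.

We propose instead the *threshold loss*

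$$\psi(e,u)=\frac{e^2}{\max\{e,|u|\}},\qquad L(\mathcal F)=\sup_{P\in\mathcal P}\ \sup_{x\in[1,\kappa]}\ \mathbb E\sum_{t=1}^T\psi(e_t,z-x),\qquad L^*=\inf_{\mathcal F}L(\mathcal F),$$

where $\psi(0,0)=0$. An error is charged in full if it reaches the threshold $x$, and quadratically otherwise. The supremum over $x$ is outside the expectation. Note that $\psi$ is nondecreasing in $e$ and nonincreasing in $|u|$.

**Fluid benchmark.** For $\rho\ge0$ and $x>0$, let

$$f(\rho)=\max\{\boldsymbol r^\top\boldsymbol p:\ \boldsymbol p\in\Delta_K,\ \boldsymbol c^\top\boldsymbol p\le\rho\boldsymbol 1\},\qquad \text{OPT}_{\rm LP}=Qf(B/Q),\qquad \phi_x(\rho)=\min\{1,x\rho/b\}.$$

A *schedule* is a sequence of spending rates $\rho_t\ge0$ with $\sum_tq_t\rho_t\le B$. Its remaining budget and its loss at threshold $x$ are

$$S_t=B-\sum_{s<t}q_s\rho_s,\qquad \Lambda_x=T\min\{x,z\}-\sum_tq_t\phi_x(\rho_t).$$

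**Lemma 1.** *We have $\text{OPT}\le\text{OPT}_{\rm LP}+\kappa^2/b$. Each instance has a finite set of thresholds $\mathcal X\subset(0,\infty)$ and weights $\nu(x)\ge0$ of total mass at most one, such that for all demands and schedules,*

$$\text{OPT}_{\rm LP}-\sum_tq_tf(\rho_t)=\sum_{x\in\mathcal X}\nu(x)\Lambda_x.\tag{2}$$

*Moreover, for every $x>0$,*

$$\Lambda_x=\begin{cases}\sum_tq_t(1-x\rho_t/b)^+,&x\ge z,\\[2pt] xS_{T+1}/b+\sum_tq_t(x\rho_t/b-1)^+,&x\le z.\end{cases}\tag{3}$$

The proof is in Appendix A.

## 3 Impossibility Results: Regret Lower Bounds

For $1\le\ell<h\le\kappa$, let $I(\ell,h)$ be the following deterministic instance. Per unit of demand, action 1 earns $1$ and consumes $b/\ell$ of resource 1. Action 2 earns $(1+\ell/h)/2$ and consumes $b/h$ of it. All other actions are null, and all other resources are unused.

**Theorem 1.** *Let $K\ge3$ and let $\mathcal P$ be any demand model. Suppose that an algorithm, which may be told the instance, has expected regret at most $\bar R$ on every $I(\ell,h)$ under every $P\in\mathcal P$. Then some oracle $\mathcal F$ satisfies*

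$$L(\mathcal F)\lesssim(\bar R+1)\log^3T.$$

The proof is in Appendix B. The oracle simulates the algorithm on many instances $I(\ell,h)$, arranged in dyadic levels, using the demands seen so far. For a candidate value of $z$, each simulation shows how much regret would already be unavoidable if that candidate were true. A candidate is refuted when this amount is large on a nearby instance.

The key fact is that one of any two well-separated candidates must be refuted. Either they call for different actions in the past, or no remaining budget suits both of them. The oracle reports the candidate that survives to the finest level. A large prediction error can then be charged to regret on an instance *close to the realized demand*, which produces the threshold loss.

**Corollary 1.** *For $3\le K\le T$ and every demand model,*

$$\text{Reg}^*\ \gtrsim\ \sqrt{KT}+\frac{L^*}{\log^3T}\ \gtrsim\ \sqrt{KT}+\frac{(E^*)^2}{T\log^3T}.$$

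For example, if the best oracle makes the error term in (1) equal to $T^{1-\alpha}$, then no algorithm improves on $T^{1-2\alpha}$ by more than logarithmic factors. Section 5.2 shows that this limit is reached.

## 4 Algorithm and Analysis

Our algorithm, Re-Paced UCB (RP-UCB), turns the predictions into a schedule and learns the best mixture of actions for that schedule. It knows neither $\mathcal P$ nor the accuracy of the predictions.

### 4.1 Confidence Bounds

Let $N_t(a)$ count the plays of $a$ before time $t$. Let $\hat R_t(a)$ and $\hat C_t(a,i)$ be the sample means from those plays, set to zero if there are none. With $\Gamma=\log(4KdT)$, define

$$\text{rad}_t(a)=\sqrt{\Gamma/\max\{N_t(a),1\}},$$

$$\text{UCB}_t(a)=\min\{\hat R_t(a)+\text{rad}_t(a),1\},\qquad \text{LCB}_t(a,i)=(\hat C_t(a,i)-\text{rad}_t(a))^+.$$

For the null action, both bounds are set to zero.

### 4.2 Details on RP-UCB

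**Algorithm 1 (RP-UCB).** Set $S_1=B$, $T'=T-\lceil2\kappa\rceil$, $W=9\kappa\sqrt{KT\Gamma}$ and $\gamma=\min\{1,W/B\}$. For $t=1,\dots,T$, until a budget is exceeded:

1. Receive $\hat Q_t$. Set $\rho_t=S_t/(\hat Q_t-Q_{t-1})$ if $t\le T'$, and $\rho_t=0$ otherwise.
2. Choose $\boldsymbol p_t\in\Delta_K$ to maximize $\sum_ap(a)\text{UCB}_t(a)$, subject to $\sum_ap(a)\text{LCB}_t(a,i)\le(1-\gamma)\rho_t$ for all $i\in[d]$.
3. Play $A_t\sim\boldsymbol p_t$, observe the feedback, and set $S_{t+1}=S_t-q_t\rho_t$.

The null action makes Step 2 feasible. The scalar $S_t$ records planned spending, so the schedule depends only on the demands and the predictions.

### 4.3 Performance Guarantees of RP-UCB

**Theorem 2.** *Fix any instance and any sequences of demands and predictions. Let $\zeta(x)=\min\{|z-x|,1\}$. With probability at least $1-2/T$, RP-UCB satisfies*

$$\text{Regret}_T\lesssim\sqrt{KT\log(KdT)}+\min\Big\{\sum_te_t,\ \ \log T\sum_{x\in\mathcal X}\nu(x)\sum_t\psi\big(e_t,\zeta(x)\big)\Big\}.$$

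The proof is in Appendix C. If $|\hat Q_t-Q|\le\epsilon_t$ for a nonincreasing sequence $\epsilon_t$, Chebyshev's sum inequality gives $\sum_te_t\le(1+\log T)\sum_t\epsilon_t/T$. The first entry of the minimum then recovers the guarantee of LC up to a logarithm. The second entry can be polynomially smaller.

**Comparison between the lower and upper bounds.** Together, Corollary 1 and Theorem 2 give our main result.

**Theorem 3.** *For $3\le K\le T$, every $d\ge1$ and every demand model,*

$$\sqrt{KT}+\frac{L^*}{\log^3T}\ \lesssim\ \text{Reg}^*\ \lesssim\ \sqrt{KT\log(KdT)}+L^*\log T.$$

In the minimax sense, separating forecasting from allocation thus costs only logarithmic factors. One scalar prediction per time step suffices, and the same oracle serves all instances. When the demand law is known, that oracle can be written down.

**Proposition 1.** *Let $\mathcal P=\{P\}$. The oracle that draws $Q'_t$ from the conditional law of $Q$ given $H_t$ has threshold loss at most $16L^*$. Hence, for $3\le K\le T$,*

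$$\text{Reg}^*=\tilde\Theta\Big(\sqrt{KT}+\sup_{x\in[1,\kappa]}\sum_t\mathbb E\,\psi\Big(\frac{|Q'_t-Q|}{m_t},\ \frac QT-x\Big)\Big).$$

Both statements are proved in Appendix C.

### 4.4 Proof Sketch of Theorem 2

The confidence bounds let the DM earn $\sum_tq_tf(\rho_t)$ up to $\tilde O(\sqrt{KT})$. By (2), it remains to bound each $\Lambda_x$. By (3), a rate $\rho_t$ causes loss at $x$ only when it crosses to the wrong side of $b/x$.

We compare the schedule with an auxiliary one, in which every prediction with $e_t>\eta$ is replaced by the truth. The auxiliary rates stay within a factor $1\pm O(\eta\log T)$ of $B/Q$. They never cross if $\eta$ is a small multiple of $\zeta(x)/\log T$. The two schedules differ in total spending by $O(\sum_te_t\mathbf 1\{e_t>\eta\})$, so only the large errors are charged.

## 5 Two Specific Demand Models

We return to the two types of demand considered by LC. They reach opposite ends of the range between (1) and Corollary 1. There are no signals in this section, and the proofs are in Appendix D.

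### 5.1 Linear and Polynomial Growth

Fix $k\ge1$ and $0<M<(\kappa-1)/2$. Let $\mathcal P$ consist of all laws of the form

$$q_t=g(t/T)+\xi_t.$$

Here $g:[0,1]\to[1+M,\kappa-M]$ is a polynomial of degree at most $k$, and the $\xi_t$ are independent and centered, with $|\xi_t|\le M$.

**Theorem 4.** *For fixed $k,M,d$ and $K\ge3$, we have $\text{Reg}^*=\Theta(T^{2k/(2k+1)})$ as $T\to\infty$. The lower bound uses one known instance that does not depend on $T$, two increasing trends, and i.i.d. noise. Under one of the two trends, it holds with probability at least $1/8$.*

The least-squares oracle in the proof also makes the expectation of (1) of this order. Thus OA-UCB is already rate-optimal here.

For $k=1$ this is the model $q_t=\alpha+\beta t+\xi_t$. With bounded demand and fixed $K,d$, Theorem 3 of LC states a high-probability bound of $\tilde O(\sqrt T)$. Our two hard laws satisfy its hypotheses, with $\beta=\Theta(1/T)$, and force regret $\Omega(T^{2/3})$. So no algorithm satisfies that bound uniformly in $(\alpha,\beta)$.

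The hidden dependence enters where their proof replaces $\alpha+\beta t+M$ by $O(\beta t)$. That step is valid for fixed $\alpha,\beta$ and $T\to\infty$, in which case the market grows by a factor of order $T$.

### 5.2 AR(1) Model

Let $\tilde q_t=\alpha+\beta\tilde q_{t-1}+\xi_t$, with $0\le\beta<1$ and i.i.d. $\xi_t\sim N(0,\sigma^2)$, $\sigma>0$. The process is stationary given $\alpha$. Its level $\mu=\alpha/(1-\beta)$ is uniform on $[\mu_0-w,\mu_0+w]$ and independent of the noise, where $w=0$ is allowed. The demand $q_t$ is the projection of $\tilde q_t$ onto $[1,\kappa]$. We assume

$$T\ge\frac4{1-\beta},\qquad \mu_0\pm\Big(w+\sigma\sqrt{\frac{8\log T}{1-\beta^2}}\Big)\in[1,\kappa].\tag{4}$$

The second condition makes the projection inactive with high probability.

**Theorem 5.** *Let $v=\sigma/(1-\beta)$ and $3\le K\le T$. Under (4), we have $v\sqrt T\lesssim E^*\lesssim1+v\sqrt T$, and*

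$$\text{Reg}^*=\tilde\Theta\Big(\sqrt{KT}+\frac{v^2}{w+v/\sqrt T}\Big).$$

*RP-UCB attains this rate with the oracle $\hat Q_t=TQ_{t-1}/(t-1)$ for $t\ge2$.*

As $w$ increases from zero to a constant, the second term falls from order $E^*$ to order $(E^*)^2/T$. A more uncertain level helps because no fixed threshold is then likely to be near $z$.

For a concrete case, take $1-\beta=T^{-1/2}$, a stationary variance of order $1/\log T$, and constant $w,K,d$. The best value of (1) is $\tilde\Theta(T^{3/4})$, while the optimal regret is $\tilde\Theta(\sqrt T)$.

## 6 Conclusion

Up to logarithmic factors and the usual cost of bandit learning, allocation under uncertain total demand is as hard as forecasting under the threshold loss. The absolute-error guarantee is optimal for some demand models. For others its per-step error term can be squared, and this is the largest possible gain.

Our bounds on the forecasting term differ by a factor of $\log^4T$. They concern a bounded demand range, a budget proportional to $T$, and the worst instance. Closing the logarithmic gap and treating small budgets remain open.

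## Appendix A. Proof for Section 2

Fix the demands and a policy, and let $p(a)=Q^{-1}\sum_tq_t\Pr(A_t=a)$. The policy consumes at most $B+\kappa$ of each resource, including time $\tau$, so $Q\boldsymbol c^\top\boldsymbol p\le(B+\kappa)\boldsymbol 1$. Its expected reward is at most $Q\boldsymbol r^\top\boldsymbol p$. Since $f$ is concave and nonnegative,

$$\text{OPT}\le Qf\Big(\frac{B+\kappa}Q\Big)\le\Big(1+\frac\kappa B\Big)\text{OPT}_{\rm LP}\le\text{OPT}_{\rm LP}+\frac{\kappa^2}b.$$

As the value of a parametric linear program, $f$ is continuous and piecewise linear. It is also nondecreasing, at most one, and constant on $[1,\infty)$. For each breakpoint $\rho>0$, put $x=b/\rho$, and let $\nu(x)$ be $\rho$ times the drop in slope at $\rho$. Comparing slopes gives

$$f=f(0)+\sum_x\nu(x)\phi_x,\qquad \sum_x\nu(x)=f(1)-f(0)\le1.$$

Since $Q\phi_x(B/Q)=T\min\{x,z\}$, equation (2) follows. For (3), substitute $Tz=\sum_tq_t$ when $x\ge z$, and $Tx=(x/b)(S_{T+1}+\sum_tq_t\rho_t)$ when $x\le z$. This proves Lemma 1. ∎

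## Appendix B. Proofs for Section 3

### B.1 Regret that is already unavoidable

Consider a run on $I=I(\ell,h)$, for which $f=(\phi_\ell+\phi_h)/2$. Let $\rho_s=c(A_s,1)$ for $s<\tau$, and $\rho_s=0$ otherwise. This is a schedule, and the reward earned is exactly $\sum_sq_sf(\rho_s)$. Hence

$$X_I:=\text{OPT}_{\rm LP}-\sum_{s<\tau}q_sR_s=\tfrac12(\Lambda_\ell+\Lambda_h)\ge0.$$

Let $\boldsymbol p$ solve the fluid program. A policy that knows the demands can play action 1 on the longest initial block with demand at most $Qp(1)$. It can then play action 2 on the longest following block with demand at most $Qp(2)$. This is feasible and loses at most $2\kappa$ against $\text{OPT}_{\rm LP}$. Therefore

$$X_I\le\text{Regret}_T+2\kappa.\tag{5}$$

Fix a time $t\ge2$. Put $U=\sum_{s<t}q_s\rho_s/b$ and $V=T-U$, both of which are known at time $t$. Let $D(y)=yT-Q_{t-1}$. The set of *candidates* is

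$$\mathcal Y_t=\{y:\ m_t\le D(y)\le\kappa m_t\}.$$

It is a compact subinterval of $[1,\kappa]$ that contains $z$. Define the continuous function

$$G_x(y)=T\min\{x,y\}-\min\{Q_{t-1},xU\}-\min\{D(y),xV\}.$$

Using $Ty=Q_{t-1}+D(y)$ and $Tx=xU+xV$, we get

$$G_x(y)=\begin{cases}(Q_{t-1}-xU)^++(D(y)-xV)^+,&y\le x,\\ (xU-Q_{t-1})^++(xV-D(y))^+,&y\ge x.\end{cases}\tag{6}$$

The definition of $\phi_x$ and the budget constraint give

$$\sum_{s<t}q_s\phi_x(\rho_s)\le\min\{Q_{t-1},xU\},\qquad \sum_{s\ge t}q_s\phi_x(\rho_s)\le\min\{D(z),xV\}.$$

Thus $G_x(z)\le\Lambda_x$. Writing $G_{I,t}=G_\ell+G_h$, we conclude that

$$G_{I,t}(z)\le2X_I.\tag{7}$$

### B.2 Separating two candidates

For $j\ge1$, let $\delta_j=(\kappa-1)2^{-j}$. The level-$j$ grid is $\{1+i\delta_j:0\le i\le2^j\}$. Let $\mathcal I_j$ consist of the instances $I(\ell,h)$ with $\ell,h$ on this grid and $h-\ell\in\{\delta_j,2\delta_j\}$. Fix one run on each instance, all with the same demands.

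**Lemma 2.** *Let $y<y'$ belong to $\mathcal Y_t$, and put $e=(y'-y)T/m_t$. Let $j$ satisfy $4\kappa\delta_j\le e<8\kappa\delta_j$. Then some $I=I(\ell,h)\in\mathcal I_j$ has*

$$\max\{|\ell-y|,|\ell-y'|\}<8\kappa\delta_j,\qquad \max\{G_{I,t}(y),G_{I,t}(y')\}\ge\frac{n_t\delta_j}{2\kappa}.$$

*Proof.* Such a level $j\ge1$ exists because $0<e\le\kappa-1$.

**Case 1: $[y,y']$ contains at least two grid points.** Choose consecutive ones $\ell<h$. By (6),

$$G_{I,t}(y)\ge Q_{t-1}-\ell U,\qquad G_{I,t}(y')\ge hU-Q_{t-1}.$$

Whatever the value of $U$,

$$h(Q_{t-1}-\ell U)+\ell(hU-Q_{t-1})=(h-\ell)Q_{t-1}\ge(h-\ell)(t-1).\tag{8}$$

Since $h+\ell\le2\kappa$, one of the two values is at least $(t-1)\delta_j/(2\kappa)$.

**Case 2: $[y,y']$ contains at most one grid point.** Let $\ell$ be the largest grid point with $\ell\le y$, and $h$ the smallest with $h\ge y'$. Then $h-\ell\in\{\delta_j,2\delta_j\}$. By (6),

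$$G_{I,t}(y)\ge\ell V-D(y),\qquad G_{I,t}(y')\ge D(y')-hV.$$

Eliminating $V$ gives

$$\frac h\ell G_{I,t}(y)+G_{I,t}(y')\ge D(y')-\frac h\ell D(y)\ge em_t-2\delta_j\kappa m_t\ge2\kappa\delta_jm_t.$$

Since $1+h/\ell\le2\kappa$, one of the two values is at least $m_t\delta_j$.

In both cases, $\ell$ is within $\max\{y'-y,2\delta_j\}\le e<8\kappa\delta_j$ of each candidate. ∎

### B.3 Proof for Theorem 1

Let $J=\lceil\log_2T\rceil$. The oracle simulates the algorithm on every instance in $\mathcal I_1\cup\dots\cup\mathcal I_J$, using the actual signals and demands. Outcomes are deterministic, so this requires only $H_t$ and a seed. Each simulation has the law of a real run, and (5) gives $\mathbb EX_I\le\bar R+2\kappa$.

At time $t\ge2$, call a candidate $y$ *refuted at level $j$* if some $I(\ell,h)\in\mathcal I_j$ satisfies

$$|\ell-y|<8\kappa\delta_j\quad\text{and}\quad G_{I,t}(y)>\frac{n_t\delta_j}{4\kappa}.$$

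The *depth* of $y$ is the first level in $[J]$ at which it is refuted, or $J+1$ if there is none. Refutation is an open condition, so the candidates of maximal depth form a nonempty compact set. The oracle takes its smallest element $\hat y$ and reports $\hat Q_t=T\hat y$. Its first prediction is arbitrary.

Let $i$ be the depth of the true value $z$. We claim that

$$e_t<8\kappa\delta_i.\tag{9}$$

Otherwise, the level $j$ that Lemma 2 assigns to the pair $z,\hat y$ satisfies $j<i\le J+1$. One of the two is then refuted at level $j$. This is impossible, since both have depth at least $i$.

Fix $x\in[1,\kappa]$. If $i=J+1$, then (9) gives $\psi(e_t,z-x)\le e_t\le4\kappa^2/T$.

If $i\le J$, let $I=I(\ell,h)\in\mathcal I_i$ refute $z$. By (7), $\delta_i<8\kappa X_I/n_t$. Since $|\ell-z|<8\kappa\delta_i$, we also have

$$\delta_i+|\ell-x|\le3\max\{8\kappa\delta_i,|z-x|\}.$$

Together with (9), these facts give

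$$\psi(e_t,z-x)\le\psi(8\kappa\delta_i,z-x)\lesssim\frac{\delta_i^2}{\delta_i+|\ell-x|}\lesssim\frac{X_I}{n_t}\cdot\frac{\delta_i}{\delta_i+|\ell-x|}.$$

All the $X_I$ are nonnegative. Hence, on every sample path,

$$\psi(e_t,z-x)\lesssim\frac1T+\frac1{n_t}\sum_{j=1}^J\ \sum_{I(\ell,h)\in\mathcal I_j}\frac{\delta_j}{\delta_j+|\ell-x|}\,X_I.$$

The coefficients here are deterministic. Each grid point is the left endpoint of at most two instances in $\mathcal I_j$. The coefficients at level $j$ therefore sum to at most $4\sum_{n=0}^{2^j}(1+n)^{-1}\lesssim\log T$.

Now take expectations and use $J\lesssim\log T$ and $\sum_{t\ge2}1/n_t\lesssim\log T$. Time 1 contributes at most $\kappa$. We obtain $\mathbb E\sum_t\psi(e_t,z-x)\lesssim(\bar R+1)\log^3T$, uniformly in $x$ and $P$. ∎

### B.4 Proof for Corollary 1

We use the standard bandit lower bound (Auer et al., 2002, Theorem 5.1 and its proof). For $2\le K'\le T$ and any randomized policy, some $K'$-armed Bernoulli instance has

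$$\mathbb E\sum_t\big(\max_ar(a)-r(A_t)\big)\ge\sqrt{K'T}/20.$$

Apply this with $K'=K-1$ and zero consumption. For a fixed $P$, the demands and signals act as internal randomness of the policy. A null play is no better than a play whose outcome is ignored. Since $q_t\ge1$, we get $\text{Reg}^*\gtrsim\sqrt{KT}$. Theorem 1 now gives the first inequality.

For $x\in[1,\kappa]$ we have $\psi(e_t,z-x)\ge e_t^2/\kappa$. Also $e_t\ge|\hat Q_t-Q|/T$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\psi(e_t,z-x)\ge\frac1{\kappa T}\Big(\mathbb E\sum_t\frac{|\hat Q_t-Q|}T\Big)^2.$$

Thus $L^*\ge(E^*)^2/(\kappa T)$. ∎

## Appendix C. Proofs for Section 4

We may assume $T'\ge1$, since otherwise $T\lesssim1$. Write

$$D_t=Q-Q_{t-1},\qquad \hat D_t=\hat Q_t-Q_{t-1},\qquad \rho^*=B/Q\in[b/\kappa,1].$$

Both $D_t$ and $\hat D_t$ lie in $[m_t,\kappa m_t]$. For $t\le T'$, RP-UCB plans to spend the fraction $\lambda_t=q_t/\hat D_t\le1/2$ of $S_t$. Its rates therefore form a schedule.

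### C.1 Stability of the schedule

Put $A=6\kappa(1+\log T)$ and $Z(\eta)=\sum_te_t\mathbf 1\{e_t>\eta\}$.

**Lemma 3.** *For every $\eta\in[0,1/A]$,*

$$\sum_{t\le T'}q_t\big(|\rho_t/\rho^*-1|-A\eta\big)^++S_{T+1}\lesssim1+Z(\eta).$$

*Proof.* Let $\tilde D_t=\hat D_t$ if $e_t\le\eta$, and $\tilde D_t=D_t$ otherwise. Let $\tilde\lambda_t,\tilde S_t,\tilde\rho_t$ be generated by the algorithm's recursion with $\tilde D_t$ in place of $\hat D_t$. For $t\le T'+1$,

$$\tilde S_t=B\prod_{s<t}(1-\tilde\lambda_s),\qquad D_t=Q\prod_{s<t}(1-q_s/D_s).$$

The fractions $\tilde\lambda_s$ and $q_s/D_s$ are at most $1/2$, and they differ by at most $\kappa\eta/m_s$. Therefore

$$\Big|\log\frac{\tilde S_t}{\rho^*D_t}\Big|\le2\kappa\eta(1+\log T).$$

Since $|\log(D_t/\tilde D_t)|\le\eta$, we get $|\log(\tilde\rho_t/\rho^*)|\le A\eta/2\le1/2$ for $t\le T'$. It follows that

$$|\tilde\rho_t/\rho^*-1|\le A\eta\quad(t\le T'),\qquad \tilde S_t\le2\kappa m_t\quad(t\le T'+1).\tag{10}$$

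For $t\le T'$, the two schedules satisfy

$$q_t(\rho_t-\tilde\rho_t)=\lambda_t(S_t-\tilde S_t)+(\lambda_t-\tilde\lambda_t)\tilde S_t,$$

$$S_{t+1}-\tilde S_{t+1}=(1-\lambda_t)(S_t-\tilde S_t)-(\lambda_t-\tilde\lambda_t)\tilde S_t.$$

Moreover, $|\lambda_t-\tilde\lambda_t|\le\kappa e_t\mathbf 1\{e_t>\eta\}/m_t$. Adding absolute values and using (10),

$$q_t|\rho_t-\tilde\rho_t|+|S_{t+1}-\tilde S_{t+1}|\le|S_t-\tilde S_t|+4\kappa^2e_t\mathbf 1\{e_t>\eta\}.$$

This telescopes to

$$\sum_{t\le T'}q_t|\rho_t-\tilde\rho_t|+|S_{T'+1}-\tilde S_{T'+1}|\le4\kappa^2Z(\eta).$$

By (10), we have $(|\rho_t/\rho^*-1|-A\eta)^+\le|\rho_t-\tilde\rho_t|/\rho^*$ and $\tilde S_{T'+1}\lesssim1$. Since $S_{T+1}=S_{T'+1}$, the lemma follows. ∎

**Lemma 4.** *For every $x>0$,*

$$\Lambda_x\lesssim1+\min\Big\{\sum_te_t,\ \log T\sum_t\psi(e_t,\zeta(x))\Big\}.$$

*Proof.* Take any $\theta\in[0,\zeta(x)/(2\kappa)]$, so that $\theta\le1/2$. Put $y_t=\rho_t/\rho^*$, and note that $x\rho_t/b=(x/z)y_t$.

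If $x\ge z$, then $x/z\ge1+2\theta\ge1/(1-\theta)$. Hence

$$(1-x\rho_t/b)^+\le2(1-\theta-y_t)^+.$$

If $x\le z$, then $x/z\le1-2\theta\le1/(1+\theta)$. Hence

$$(x\rho_t/b-1)^+\le(y_t-1-\theta)^+,$$

and in this case $x/b\le\kappa/b$.

Insert these bounds in (3) and apply Lemma 3 with $\eta=\theta/A$. The last $\lceil2\kappa\rceil$ time steps contribute a constant, so $\Lambda_x\lesssim1+Z(\theta/A)$.

The choice $\theta=0$ gives the first bound. For the second, choose $\theta=\zeta(x)/(2\kappa)$. If $e_t>\theta/A$, then $\max\{e_t,\zeta(x)\}\le2\kappa Ae_t$, and so $e_t\le2\kappa A\,\psi(e_t,\zeta(x))$. ∎

### C.2 Proof for Theorem 2

If $W\ge B$, the bound follows from $\text{Regret}_T\le\kappa T\le\kappa W/b$. Assume $W<B$, and consider the process continued to time $T$ without the stopping rule.

Apply the Azuma–Hoeffding inequality to the first $n$ outcomes of each action, for each coordinate and each $n\le T$. Except with probability $2K(d+1)Te^{-2\Gamma}\le1/T$, all $t,a,i$ satisfy

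$$0\le\text{UCB}_t(a)-r(a)\le2\,\text{rad}_t(a),\qquad 0\le c(a,i)-\text{LCB}_t(a,i)\le2\,\text{rad}_t(a).\tag{11}$$

An action played $N$ times contributes at most $3\sqrt{\Gamma N}$ to $\sum_t\text{rad}_t(A_t)$. This sum is therefore at most $3\sqrt{KT\Gamma}$.

The terms

$$q_t\big(R_t-r(A_t)\big)\qquad\text{and}\qquad q_t\Big(\text{UCB}_t(A_t)-\sum_ap_t(a)\text{UCB}_t(a)\Big)$$

are martingale differences bounded by $\kappa$, as are their analogues for each resource. Each of these $2(d+1)$ sums deviates by more than $\kappa\sqrt{2T\Gamma}$ in a specified direction with probability at most $e^{-\Gamma}$. Thus, with probability at least $1-2/T$, (11) holds together with

$$\sum_tq_tR_t\ge\sum_tq_t\sum_ap_t(a)\text{UCB}_t(a)-W,$$

$$\sum_tq_tC_{t,i}\le\sum_tq_t\sum_ap_t(a)\text{LCB}_t(a,i)+W\le(1-\gamma)B+W=B\qquad(i\in[d]).$$

On this event no budget is exceeded, so the continued process is the real one. By (11), the program in Step 2 has value at least $f((1-\gamma)\rho_t)\ge f(\rho_t)-\gamma$. The reward is therefore at least $\sum_tq_tf(\rho_t)-(1+\kappa/b)W$. Lemmas 1 and 4 complete the proof. ∎

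### C.3 Proof for Theorem 3

The lower bound is Corollary 1. For the upper bound, let $\bar x$ be the projection of $x$ onto $[1,\kappa]$. Then $|z-\bar x|\le\kappa\zeta(x)$, and hence $\psi(e,\zeta(x))\le\kappa\,\psi(e,z-\bar x)$.

Apply Theorem 2 conditionally on the demands and predictions, and take expectations. The thresholds and weights do not depend on the demands, so the forecasting term is $\lesssim L(\mathcal F)\log T$. The failure event adds at most $2\kappa$. Finally, take the infimum over $\mathcal F$. ∎

### C.4 Proof for Proposition 1

Fix $t$, $x$ and any competing oracle with prediction $\hat Q_t$. Put

$$e=\frac{|\hat Q_t-Q|}{m_t},\quad u=\frac QT-x,\qquad e'=\frac{|\hat Q_t-Q'_t|}{m_t},\quad u'=\frac{Q'_t}T-x.$$

The pairs $(e,u)$ and $(e',u')$ have the same law. The resampling oracle has error $e''\le2\max\{e,e'\}$, and $\psi(2e,u)\le4\psi(e,u)$.

If $e'>e$, then $|u-u'|\le2e'$. This gives $\max\{e',|u'|\}\le3\max\{e',|u|\}$, and so $\psi(e',u)\le3\psi(e',u')$. In all cases,

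$$\psi(e'',u)\le4\psi(e,u)+12\psi(e',u').$$

Taking expectations and summing over $t$ gives the factor 16. The formula for $\text{Reg}^*$ follows from Theorem 3. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof for Theorem 4

Constants in this proof may also depend on $k,M,K,d$.

**Lower bound.** Put $\mu=(1+\kappa)/2$ and $a=(\kappa-M-\mu)/2>0$. For $i=1,2$, let $P_i$ have trend $g_i(y)=\mu+iay^k$ and i.i.d. noise with density

$$\varphi(y)=M^{-1}\cos^2\Big(\frac{\pi y}{2M}\Big)\mathbf 1\{|y|\le M\}.$$

The function $\sqrt\varphi$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/(2M)$. A shift by $s$ therefore changes $\sqrt\varphi$ by at most $\pi|s|/(2M)$ in $L^2$. The squared Hellinger distance is subadditive over products and bounds the squared total variation distance. So the two laws of $(q_1,\dots,q_n)$ satisfy

$$\text{TV}^2\le\Big(\frac{\pi a}{2M}\Big)^2\frac{n^{2k+1}}{T^{2k}}\le\frac14\qquad\text{for}\quad n=\Big\lfloor\Big(\frac{MT^k}{\pi a}\Big)^{2/(2k+1)}\Big\rfloor.$$

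Use the instance $I=I(\ell,h)$ with

$$\ell=\mu+\frac{4a}{3(k+1)},\qquad h=\mu+\frac{5a}{3(k+1)}.$$

Under $P_i$, the value $z$ converges in probability to $\mu+ia/(k+1)$. For large $T$ we thus have $n<T$, $P_1(z\le\ell)\ge7/8$ and $P_2(z\ge h)\ge7/8$.

Apply Appendix B.1 at time $t=n+1$. Put $\chi=(h-\ell)n/(2\kappa)$ and $\mathcal E=\{Q_n-\ell U\ge\chi\}$. By (8), we have $hU-Q_n\ge\chi$ outside $\mathcal E$. The event $\mathcal E$ depends only on $q_1,\dots,q_n$ and the algorithm's seed, so $P_1(\mathcal E)+P_2(\mathcal E^c)\ge1/2$. Consequently,

$$P_1(\mathcal E,\ z\le\ell)+P_2(\mathcal E^c,\ z\ge h)\ge\tfrac14.$$

On either event, (6) and (7) give $X_I\ge\chi/2$. Under one of the laws this has probability at least $1/8$. Since $X_I\ge0$, inequality (5) gives the lower bound both with this probability and in expectation.

**Upper bound.** For $n=t-1\ge k+1$, let $\hat g$ be the least-squares polynomial of degree at most $k$ fitted to $q_1,\dots,q_n$. Predict $Q_{t-1}+\sum_{s\ge t}\hat g(s/T)$, projected as in Section 2. Earlier predictions are arbitrary.

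Least squares projects the noise onto a subspace of dimension $k+1$, so

$$\mathbb E\sum_{s\le n}(\hat g-g)(s/T)^2\le(k+1)M^2.$$

Write $(\hat g-g)(y)=\sum_{j=0}^k\theta_j(yT/n)^j$. The matrices $\big(\frac1n\sum_{s\le n}(s/n)^{i+j}\big)_{i,j=0}^k$ are positive definite for $n\ge k+1$, and they converge to the Hilbert matrix. Their least eigenvalues are thus bounded away from zero. It follows that $\mathbb E\|\theta\|_2^2\lesssim1/n$, and hence $\mathbb E\max_{[0,1]}|\hat g-g|\lesssim T^kn^{-k-1/2}$.

Adding the future noise and using $e_t\le\kappa$, we obtain

$$\mathbb Ee_t\lesssim\min\{1,T^kt^{-k-1/2}\}+m_t^{-1/2}.$$

Since $k+1/2>1$, these bounds sum to $O(T^{2k/(2k+1)})$. Theorem 2 finishes the proof. ∎

### D.2 Proof for Theorem 5

Write $\tilde q_t=\mu+Y_t$, where $Y$ is centered, stationary and independent of $\mu$. Put $\tilde Q=\sum_t\tilde q_t$ and $\delta=v/\sqrt T$. By (4), $\delta\lesssim1$. By (4) and the Gaussian tail bound, $q_t=\tilde q_t$ for all $t$ except with probability $2T^{-3}\le1/32$. Summing autocovariances shows that any $n$ consecutive terms satisfy

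$$\text{Var}\Big(\sum_sY_s\Big)\le n\cdot\frac{\sigma^2}{1-\beta^2}\cdot\frac{1+\beta}{1-\beta}=nv^2.\tag{12}$$

**Lower bounds.** Fix an oracle and a time $t\le T/2$. Condition on its seed, on $\mu$, and on $\tilde q_0,\dots,\tilde q_{t-1}$. Then $\hat Q_t$ is determined, and $\tilde Q$ is Gaussian with variance

$$v^2\sum_{j=1}^{m_t}(1-\beta^j)^2\ge\frac{v^2T}{16}.$$

Indeed, at least $T/4$ indices satisfy $j\ge T/4\ge1/(1-\beta)$, and each contributes at least $1/4$.

The bound on the Gaussian density gives $\Pr(|\hat Q_t-\tilde Q|\le\delta T/16)\le1/5$. By (12) and Chebyshev's inequality, $\Pr(|\tilde Q/T-\mu|>2\delta)\le1/4$. Hence, with probability at least $1/2$,

$$e_t\ge\frac{|\hat Q_t-Q|}T\ge\frac\delta{16}\qquad\text{and}\qquad|z-\mu_0|\le w+2\delta.$$

Sum over $t\le T/2$, with the threshold $x=\mu_0$. This gives $E^*\gtrsim v\sqrt T$ and $L^*\gtrsim v^2/(w+\delta)$.

**Upper bounds.** Consider the oracle $\mathcal F$ in the theorem. When no demand is altered by the projection, its error at time $t\ge2$ equals

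$$\tilde e_t=\Big|\frac1{t-1}\sum_{s<t}Y_s-\frac1{m_t}\sum_{s\ge t}Y_s\Big|.$$

The remaining event and time 1 add only a constant to either loss. By (12), $\mathbb E\tilde e_t^2\le4v^2/n_t$. Therefore

$$\sum_{t\ge2}\mathbb E\tilde e_t\lesssim v\sqrt T,\qquad \sum_{t\ge2}\mathbb E\tilde e_t^2\lesssim v^2\log T.$$

The first estimate shows that both $E^*$ and $L(\mathcal F)$ are $\lesssim1+v\sqrt T$.

Now let $w>0$. Given $Y$, the error $\tilde e_t$ is fixed, and $\tilde Q/T$ is uniform on an interval of length $2w$. Since $\psi$ is even in $u$ and nonincreasing in $|u|$, every $x$ satisfies

$$\mathbb E\big[\psi(\tilde e_t,\tilde Q/T-x)\mid Y\big]\le\frac1w\int_0^w\psi(\tilde e_t,u)\,du\le\frac{\tilde e_t}T+\frac{\tilde e_t^2\log T}w.$$

The last step splits the integral at $u=w/T$. Summing over $t$ gives $L(\mathcal F)\lesssim1+v^2\log^2T/w$.

The two upper bounds combine to $L(\mathcal F)\lesssim1+v^2\log^2T/(w+\delta)$. Theorem 3 and its proof now give the stated regret. ∎
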